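\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\at}{\widetilde{a}}
\newcommand{\bt}{\widetilde{b}}
\newcommand{\st}{\widetilde{\sigma}}
\newcommand{\ut}{\widetilde{u}}
\newcommand{\vt}{\widetilde{v}}
\newcommand{\xls}{x_{\rm LS}}
\newcommand{\xtls}{\widetilde{x}_{\rm LS}}

\title{Where Does the Kaczmarz Horizon Come From?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an inconsistent linear system, the randomized Kaczmarz (RK) algorithm converges only up to a horizon. Bergou, Boucherouite, Dutta, Li, and Ma bounded its mean squared error for an arbitrary system, initial point, and reference point. The usual proof of such a bound splits each update into a noiseless projection and a noise term. This paper gives a proof with no splitting. Once the reference point is moved to the origin, the inner product of the update with the sum of two consecutive iterates is a difference of two squares. One square gives the horizon and the other gives the rate. We also give short proofs of the same authors' results on singular vectors and on the smallest ball.
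\end{abstract}

\noindent\textbf{Keywords.} Randomized Kaczmarz algorithm, Inconsistent systems, Convergence horizon.

\noindent\textbf{AMS subject classes.} 15A06, 65F10, 68W20

\section{Introduction}

The Kaczmarz algorithm \cite{K} reads a linear system one equation at a time, which makes it useful when the matrix is too large to factor. Let
\begin{equation}\label{eq:clean}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
be consistent. Strohmer and Vershynin \cite{SV} proved that, for $A$ of full column rank, drawing the rows with probabilities proportional to their squared norms gives linear convergence in mean square.

Often only perturbed data $\At=A+E$ and $\bt=b+\epsilon$ are available, and $\At x\approx\bt$ may have no solution. With $\at_i^\top$ the $i$th row of $\At\neq0$, the RK iterates are
\begin{equation}\label{eq:rk}
x_{k+1}=x_k+\frac{\bt_{i(k)}-\at_{i(k)}^\top x_k}{\|\at_{i(k)}\|^2}\,\at_{i(k)},
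\qquad
{\rm Prob}(i(k)=i)=\frac{\|\at_i\|^2}{\|\At\|_F^2},
\end{equation}
where the indices $i(0),i(1),\dots$ are independent. For $E=0$, Needell \cite{N} showed that the error decays down to a level set by the noise, called the \emph{convergence horizon}. Zouzias and Freris \cite{ZF} sharpened that level and allowed any rank. Bergou et al.\ then allowed noise in the matrix. We recall their result in the notation of Section~\ref{sec:notation}.

\begin{theorem}[\cite{B1}, Theorem 3.1]\label{thm:old}
If \eqref{eq:clean} is consistent and $x_0-\xls\in{\rm range}(\At^\top)$, then
\[
\E\|x_k-\xls\|^2\le\left(1-\frac{\st_{\min}^2}{\|\At\|_F^2}\right)^k\|x_0-\xls\|^2+\frac{\|E\xls-\epsilon\|^2}{\st_{\min}^2}.
\]
\end{theorem}

The main theorem of their later paper \cite[Theorem 5]{B2} drops the hypothesis on $x_0$ and admits any reference point. Its proof is an instruction to adapt the proof of Theorem~\ref{thm:old}.

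That proof is the simplest earlier one we know. It is also used by Epperly, Goldshlager, and Webber \cite[Lemma 3]{EGW} and by Gan and Wu \cite[Theorem 3.1]{GW}. It rewrites the new error as the image of the old error under $I-\at_i\at_i^\top/\|\at_i\|^2$ plus a noise vector. It checks that the two pieces are orthogonal, applies the Pythagorean theorem, and evaluates the two norms, using that the matrix is an orthogonal projector. It then averages, applies a singular value bound, and sums a geometric series.

We replace everything before the averaging by one inner product; see Table~\ref{tab:proofs}. The resulting one-step identity is not new. It appears in the proofs just cited and in Kang and Zhou \cite[(2.16)]{KZ}, and our simplification lies in how it is reached. Multiplying a difference equation by the sum of consecutive iterates is a standard device of the discrete energy method, familiar from the Crank--Nicolson scheme. The averaging and the singular value bound are those of \cite{SV}.

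The paper has two parts.

\smallskip
\noindent(\emph{i}) \textbf{A direct proof of the main theorem.} Section~\ref{sec:main} proves \cite[Theorem 5]{B2} from \eqref{eq:rk}, with no condition on rank, consistency, or initialization. No earlier result on RK is used.

\smallskip
\noindent(\emph{ii}) \textbf{Short proofs of its companions.} Sections~\ref{sec:sing} and~\ref{sec:ball} recover \cite[Theorems 7 and 8]{B2}, and Section~\ref{sec:example} gives an example in which the main bound is attained. The proof in Section~\ref{sec:main} does not depend on these sections.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Auxiliary object & One step is analyzed by & Reference\\
\midrule
A step on a noiseless system & Pythagoras and the consistent case & \cite{N,ZF}\\
A projector and a noise vector & Orthogonality, Pythagoras, idempotence & \cite{B1,B2,EGW,GW}\\
None & One inner product & This work\\
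\bottomrule
\end{tabular}
\caption{\textbf{Proofs of horizon bounds for RK.}}
\label{tab:proofs}
\end{table}

\subsection{Notations}\label{sec:notation}
We keep the notation of \cite{B2}. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Each $v\in\R^n$ is written $v=v^r+v^n$ with $v^r\in{\rm range}(\At^\top)$ and $v^n\in{\rm null}(\At)$. The nonzero singular values of $\At$ are $\st_1\ge\dots\ge\st_\rho=\st_{\min}$, with left and right singular vectors $\ut_j$ and $\vt_j$. In particular, $\|\At v\|\ge\st_{\min}\|v\|$ for $v\in{\rm range}(\At^\top)$. The minimum norm least squares solutions are $\xls=A^\dagger b$ and $\xtls=\At^\dagger\bt$. Finally,
\[
q_j=1-\frac{\st_j^2}{\|\At\|_F^2},\qquad q=1-\frac{\st_{\min}^2}{\|\At\|_F^2},
\]
so that $0\le q_j\le q<1$. We use the convention $0^0=1$.

\section{Moving the reference point to the origin}\label{sec:main}

Each step of \eqref{eq:rk} is parallel to a row, so the component $x_0^n$ never changes and belongs in the reference point. This observation goes back to Tanabe \cite{T}; see \cite{KZ} for RK. The following statement is \cite[Theorem 5]{B2}, except that we retain the factor $1-q^k$, which is replaced by $1$ there.

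\begin{theorem}\label{thm:main}
For any $\At\ne0$ and $\bt$, any $x_0,x_*\in\R^n$, and any $k\ge0$, the iterates \eqref{eq:rk} satisfy
\begin{equation}\label{eq:main}
\E\|x_k-x_0^n-x_*^r\|^2\le q^k\|x_0^r-x_*^r\|^2+(1-q^k)\,\frac{\|\At x_*-\bt\|^2}{\st_{\min}^2}.
\end{equation}
\end{theorem}

\begin{proof}
Put $z_k=x_k-x_0^n-x_*^r$ and $w=\bt-\At x_*$, so that $\bt-\At x_k=w-\At z_k$. When row $i$ is drawn, \eqref{eq:rk} reads
\begin{equation}\label{eq:step}
\|\at_i\|^2(z_{k+1}-z_k)=(w_i-\at_i^\top z_k)\,\at_i,
\end{equation}
and the new iterate satisfies the chosen equation, $\at_i^\top z_{k+1}=w_i$. The inner product of \eqref{eq:step} with $z_{k+1}+z_k$ is therefore
\begin{equation}\label{eq:squares}
\|\at_i\|^2\bigl(\|z_{k+1}\|^2-\|z_k\|^2\bigr)=(w_i-\at_i^\top z_k)(w_i+\at_i^\top z_k)=w_i^2-(\at_i^\top z_k)^2.
\end{equation}
Given $z_k$, row $i$ has probability $\|\at_i\|^2/\|\At\|_F^2$. Summing over the rows and taking expectations, we find that $e_k=\E\|z_k\|^2$ obeys
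\begin{equation}\label{eq:average}
\|\At\|_F^2\,(e_{k+1}-e_k)\le\|w\|^2-\E\|\At z_k\|^2\le\|w\|^2-\st_{\min}^2\,e_k.
\end{equation}
The first inequality only adds $w_i^2$ for the zero rows, which are never drawn. The second holds because $z_0=x_0^r-x_*^r$ and all the steps lie in ${\rm range}(\At^\top)$. With $h=\|w\|^2/\st_{\min}^2$, \eqref{eq:average} says $e_{k+1}-h\le q\,(e_k-h)$. Hence $e_k-h\le q^k(e_0-h)$, which is \eqref{eq:main}.
\end{proof}

To express the horizon through the noise, note that consistency of \eqref{eq:clean} means $A\xls=b$, and thus
\begin{equation}\label{eq:noise}
E\xls-\epsilon=\At\xls-\bt.
\end{equation}
The choice $x_*=\xls$ now gives the following.

\begin{corollary}[cf.\ \cite{B2}, Theorem 4]\label{cor:noise}
For any consistent system \eqref{eq:clean} and any $x_0$,
\[
\E\|x_k-x_0^n-\xls^r\|^2\le q^k\|x_0^r-\xls^r\|^2+\frac{\|E\xls-\epsilon\|^2}{\st_{\min}^2}.
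\]
\end{corollary}

Theorem~\ref{thm:old} is the case $x_0^n=\xls^n$.

\begin{remark}\label{rem:sharp}
Suppose that $\At$ has no zero row. Then the first inequality in \eqref{eq:average} is an equality. Using $\|\At z_k\|\le\st_1\|z_k\|$ in place of the second gives the reverse of \eqref{eq:main}, with $(q_1,\st_1)$ in place of $(q,\st_{\min})$. If also $\st_1=\st_{\min}$, then \eqref{eq:main} is an equality for all $x_0$, $x_*$, and $k$.
\end{remark}

\section{Analysis along the singular vectors}\label{sec:sing}

Steinerberger \cite{S} computed the mean error along each right singular vector for consistent systems, and \cite{B2} extended his formula to noisy ones. The extension follows by averaging \eqref{eq:step} itself. The same mean recursion is used in \cite[Lemma 1]{EGW} and \cite[Theorem 4.2]{GW}.

\begin{theorem}[\cite{B2}, Theorem 7]\label{thm:sing}
For any $x_0,x_*\in\R^n$ and $1\le j\le\rho$,
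\begin{equation}\label{eq:sing}
\E\langle x_k-x_0^n-x_*^r,\vt_j\rangle=q_j^k\langle x_0^r-x_*^r,\vt_j\rangle-(1-q_j^k)\,\frac{\langle\At x_*-\bt,\ut_j\rangle}{\st_j}.
\end{equation}
\end{theorem}

\begin{proof}
Averaging \eqref{eq:step} gives $\|\At\|_F^2\,\E(z_{k+1}-z_k)=\At^\top(w-\At\,\E z_k)$. Put $\mu_k=\E\langle z_k,\vt_j\rangle$ and $\ell=\langle w,\ut_j\rangle/\st_j$. The inner product with $\vt_j$ is $\|\At\|_F^2(\mu_{k+1}-\mu_k)=\st_j^2(\ell-\mu_k)$. Hence $\mu_k-\ell=q_j^k(\mu_0-\ell)$, which is \eqref{eq:sing}.
\end{proof}

\begin{corollary}[\cite{B2}, Corollary 2]
For any $x_0,x_*\in\R^n$,
\[
\|\E x_k-x_0^n-x_*^r\|\le q^k\|x_0^r-x_*^r\|+\frac{\|\At x_*-\bt\|}{\st_{\min}}.
\]
\end{corollary}

\begin{proof}
Formula \eqref{eq:sing} lists the coordinates of $\E z_k$ in an orthonormal basis of ${\rm range}(\At^\top)$. As $j$ varies, its two terms form vectors in $\R^\rho$ whose norms are at most $q^k\|z_0\|$ and $\|w\|/\st_{\min}$, by Bessel's inequality. The triangle inequality finishes the proof.
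\end{proof}

\section{Finding the smallest ball}\label{sec:ball}

Theorem~\ref{thm:main} attaches to each $x_*$ a ball with center $x_0^n+x_*^r$ and radius $\|\At x_*-\bt\|/\st_{\min}$. Corollary~\ref{cor:noise} does the same for each consistent pair $(A,b)$. In \cite{B2}, the best pair is found by parametrizing all pairs through their singular value decompositions. By \eqref{eq:noise}, it is enough to exhibit one optimal pair.

\begin{theorem}[\cite{B2}, Theorem 8 and Corollary 4]\label{thm:ball}
The minimum of $\|\At x_*-\bt\|$ over $x_*\in\R^n$ and the minimum of $\|E\xls-\epsilon\|$ over consistent pairs $(A,b)$ both equal $\|\At\xtls-\bt\|$. They are attained exactly when $x_*$, respectively $\xls$, lies in $\xtls+{\rm null}(\At)$. In both cases the ball has center $x_0^n+\xtls$.
\end{theorem}

\begin{proof}
The residual $\At\xtls-\bt$ is orthogonal to ${\rm range}(\At)$, so
\[
\|\At x_*-\bt\|^2=\|\At(x_*-\xtls)\|^2+\|\At\xtls-\bt\|^2.
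\]
This settles the first minimum. By \eqref{eq:noise} it also settles the second, because the consistent pair $(\At,\At\xtls)$ has $\xls=\xtls$. Finally, $(\xtls+y)^r=\xtls$ for every $y\in{\rm null}(\At)$.
\end{proof}

\section{A worked example}\label{sec:example}

Take $n=1$, $\At=(1,1,1)^\top$, and $\bt=(1,0,0)^\top$. Then $\xtls=1/3$, $\st_{\min}^2=3$, and $q=0$. The iterates $x_1,x_2,\dots$ are independent, and each equals $1$ with probability $1/3$ and $0$ otherwise.

\smallskip
\noindent(\emph{i}) \textbf{The bound is attained.} For $k\ge1$ we have
\[
\E|x_k-\xtls|^2=\frac29=\frac{\|\At\xtls-\bt\|^2}{\st_{\min}^2},
\]
as Remark~\ref{rem:sharp} predicts.

\smallskip
\noindent(\emph{ii}) \textbf{Consistency is needed in Corollary~\ref{cor:noise}.} The inconsistent pair $(A,b)=(\At,\bt)$ has $E=0$ and $\epsilon=0$, and would give the horizon $0$. Thus the pairs in \cite[Theorem 4]{B2} must be taken to be consistent, as in the discussion preceding that theorem.

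\smallskip
\noindent(\emph{iii}) \textbf{The balls describe mean squares.} Almost surely, $1$ is a limit point of $\{x_k\}$. Its distance from $\xtls$ is $2/3$, while the smallest ball has radius $\sqrt2/3$. So the inclusion of limit points in \cite[(14)]{B2} does not hold for individual trajectories. None of the results proved above relies on that inclusion.

\end{document}
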